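# Exactly Gaussian Gradients from Zeroth-Order Queries: Optimal Complexity and Adaptive Optimization without a Bias Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive optimizer responds to the whole distribution of its gradient input. Under zeroth-order (ZO) estimation that distribution is unknown, and its asymmetry can prevent convergence. We show that two-point queries can be converted into a Gaussian input centered at the true gradient, and we determine the cost. For $G$-Lipschitz samples in dimension $d$, producing $\mathcal N(\nabla F(x),\sigma^2I)$ with $\sigma\le G$ within total variation $\delta$ takes
$$\Theta\Big(\frac{G^2}{\sigma^2}+\frac G\sigma\sqrt{\min\{d,\log(1/\delta)\}}\Big)$$
queries. This includes exact simulation, $\delta=0$. The lower bound holds even when full sample gradients are available. Our estimator, *Poissonized Sign Flipping (PSF)*, reaches error $e^{-\Omega(q)}$ with $q$ directions at the usual variance order $G^2/q$, in every dimension. If only the standard independent directional estimates may be post-processed, the optimal high-dimensional cost rises to $\Theta(G^2\sigma^{-2}\log(1/\delta))$. With our inputs, unmodified Adam, RMSProp, R-AdaZO and regularized Muon have an exponentially small bias floor, and none under exact simulation.

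## 1 Introduction

ZO methods train models from function values and thereby avoid the memory cost of backpropagation (Malladi et al., 2023). Many of them pass a zeroth-order gradient estimator (ZOGE) to an optimizer designed for gradients, such as Adam or Muon (Chen et al., 2019; Shu et al., 2025; Lang et al., 2026).

Anonymous (2027) showed that this substitution biases both the update and the stored state by $O(q^{-1})$, where $q$ is the number of directions. Their Corrected Same-Query Extrapolation (C-SQE) lowers this bias to $O(q^{-2})$, and lowers the residual term of their convergence bound from $q^{-2}$ to $q^{-4}$. The expansion concerns one step of a smooth optimizer, and its constants depend on the dimension. Constrained states need a separate repair, and the residual does not decrease as training continues.

These restrictions arise because the optimizer's output is corrected one order at a time. An input with a prescribed distribution would handle all optimizers, orders and iterations together.

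> ***Q1*: How many function queries are needed to produce a gradient estimate whose error is Gaussian, whatever the oracle noise?**

We answer *Q1* up to universal constants. PSF splits Gaussian directions into short blocks, chooses one sign per block, and adds the results. With $q$ directions its distance from a Gaussian is $e^{-\Omega(q)}$, whereas the central limit theorem gives only polynomial accuracy for an average.

PSF evaluates each oracle sample along a small random number of directions. C-SQE instead works with fixed estimates, each computed from its own sample.

> ***Q2*: What is the cost if only these fixed estimates may be used?**

We answer *Q2* in high dimension: the cost is multiplied by a logarithm, and this loss is unavoidable.

We make four contributions.

- **Optimal Gaussian simulation.** We determine the query complexity for every dimension and every $\delta\in[0,1/100]$. For this task, directional derivatives are as useful as full sample gradients, up to constants.
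- **The price of fixed queries.** We give a simple same-query estimator and a matching lower bound against all post-processing rules.
- **Whole-trajectory guarantees.** The joint law of all iterates and states depends on the oracle only through $\nabla F$, up to the simulation error. The optimizer may be nonsmooth and its states may be constrained.
- **Convergence without a floor.** With fixed momentum coefficients, the residual is $O(de^{-cq})$ under PSF and zero under exact simulation.

## 2 Preliminaries and Related Work

### 2.1 Zeroth-Order Optimization

**Problem formulation.** The goal is to minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$. We use the regularity conditions of Anonymous (2027).

**Assumption 2.1 (Objective).** *$F$ is bounded below. Its gradient is $L$-Lipschitz and its Hessian is $L_H$-Lipschitz.*

**Assumption 2.2 (Oracle).** *Almost every $f(\cdot;\xi)$ is $G$-Lipschitz.*

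**Queries.** At a point $x$, a query with unit direction $u$ and sample $\xi$ returns
$$D_r(u;\xi)=\frac{f(x+ru;\xi)-f(x-ru;\xi)}{2r}.$$
A *record* is a pair $(u_i,D_r(u_i;\xi_i))$ with $u_i$ uniform and $\xi_i$ fresh. The averaged ZOGE is $\frac dq\sum_{i\le q}D_r(u_i;\xi_i)u_i$. Its worst-case variance per coordinate is of order $G^2/q$.

To isolate sampling effects, we work in the limit $r\to0$ unless a radius is displayed. Thus $f(\cdot;\xi)$ is almost surely differentiable at $x$, and a query returns $\langle u,g_\xi\rangle$, where
$$g_\xi=\nabla f(x;\xi),\qquad \|g_\xi\|\le G,\qquad \mathbb Eg_\xi=g:=\nabla F(x).$$
Every law of $g_\xi$ on this ball is admissible: take $f(x';\xi)=R\sin(\langle g_\xi,x'-x\rangle/R)$ with $R$ large.

**Definition 2.1 (Gaussian simulation).** *A $(\sigma,\delta)$-simulator is a randomized algorithm, given $G$, whose output is within total variation $\delta$ of $\mathcal N(g,\sigma^2I)$ for every law of $g_\xi$.*

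Let $Q(\sigma,\delta,d)$ be the infimum of the worst-case expected query count over simulators, which may adapt their directions and reuse samples. Let $Q_{\rm same}(\sigma,\delta,d)$ be the least $q$ for which some randomized function of $q$ independent records is a simulator. Throughout,
$$a:=G/\sigma,\qquad \ell:=\log(1/\delta).$$
Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.2 Optimizer Transitions

An optimizer receives an input $X_t$, updates its state, and sets $x_{t+1}=x_t-\eta U_t$. Fix $\beta_1,\beta_2\in[0,1)$, a stabilizer $\epsilon_0>0$, and zero initial states. Adam uses the coordinatewise recursions
$$m_{t+1}=\beta_1m_t+(1-\beta_1)X_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)X_t^2,\qquad U_t=\frac{m_{t+1}}{\sqrt{v_{t+1}+\epsilon_0^2}}.$$
RMSProp has $\beta_1=0$. R-AdaZO uses $m_{t+1}^2$ in place of $X_t^2$. Regularized Muon treats the momentum as a matrix and sets $U_t=\Psi(m_{t+1})$, where $\Psi(Z)=Z(Z^\top Z+\epsilon_0^2I)^{-1/2}$.

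### 2.3 Related Work

**Bias in adaptive optimizers.** Adam can fail to converge with unbiased gradients (Reddi et al., 2018). Existing remedies change the update rule (Taniguchi et al., 2024; Nayak et al., 2026; Anonymous, 2027), randomize signs (Jin et al., 2020), or dilute asymmetry with added noise (Chen et al., 2020). Dereich et al. (2025) identified noise symmetry as the condition for Adam's convergence on quadratic problems, which motivates our target law. Dbouk et al. (2026) observed that high-dimensional ZO noise is nearly uniform across coordinates.

**High-accuracy sampling.** The closest results concern log-concave sampling. Applied to linear samples, Theorem 2.3 of Gopi et al. (2022) gives a simulator with $O(a^2\log^2(2ad/\delta))$ queries. Chen et al. (2026) treat general stochastic gradient and value oracles, also with multiplicative logarithms. Their lower bound grows as $\delta\to0$ for unbounded noise, but not for bounded noise. Both works cover far more general targets. For the Gaussian target, we remove the multiplicative logarithms, allow $\delta=0$, and prove matching lower bounds.

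**Exact simulation.** We use Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005) and the Poisson product identity (Beskos et al., 2006). Tilting a symmetric density by a random sign goes back to Azzalini (1985). A related signed-scalar move appears in a recent ZO sampler (arXiv:2612.49284). Lou et al. (2024) use signed kernels to transform known location families into Gaussian ones. Here the noise law is unknown and only scalar projections are observed.

## 3 Plug-in Error and Proposed Method

### 3.1 Plug-in Error at a Stationary Point

Take $d=1$ and RMSProp with $\beta_2=0$ and $\epsilon_0=1$, so that $U=X-X^3/2+O(|X|^5)$. Suppose $g=0$ and $\mathbb Eg_\xi^3=\kappa_3\ne0$. The mean plug-in update is
$$-\frac{\kappa_3}{2q^2}+O(q^{-5/2}).$$
C-SQE takes twice the full-sample update minus the average half-sample update, so its mean is $\kappa_3/q^2+O(q^{-5/2})$.

Both methods therefore drift at a stationary point, and extrapolation doubles the size of the drift. With Gaussian input the drift is zero.

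### 3.2 Poissonized Sign Flipping

The method needs a random sign whose mean is exactly linear in a Gaussian mean, even though the variance is unknown.

**Lemma 3.1 (Sign factory).** *There are a constant $c_0>0$ and a randomized procedure that reads i.i.d. $\mathcal N(\mu,\rho^2)$ observations, stops after $\tau$ of them, and returns $b\in\{\pm1\}$ with*
$$\mathbb Eb=\mu/2,\qquad \mathbb Ee^{c_0\tau}\le2\qquad\text{for all }|\mu|\le1,\ 0\le\rho\le1.$$

PSF has an integer parameter $M$ and a rate $\lambda\ge1$.

1. Draw independent $z_0,\dots,z_M\sim\mathcal N(0,I_d)$ and $N\sim\mathrm{Poisson}(\lambda)$.
2. For $i=1,\dots,N$, draw a fresh sample $\xi_i$. Feed the factory the values $\langle z_j,g_{\xi_i}\rangle/G$ for the next unused indices $j\ge1$. When it returns $b_i$, multiply every direction in this block by $b_i$.
3. If the $M$ directions run out, declare *overflow*, stop querying, and leave the unfinished block unchanged.
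4. Let $z'_1,\dots,z'_M$ be the resulting directions, including the unused ones. Return
$$X=\frac{2G}{\lambda}\Big(\sum_{j=1}^Mz_j'+\sqrt{3M}\,z_0\Big).\tag{1}$$

Ignoring overflow, block $i$ multiplies the Gaussian moment generating function of the sum by $1+\langle\theta,g_{\xi_i}\rangle/(2G)$. This factor is linear in the sample, so averaging over $\xi_i$ retains only $g$. Averaging over $N$ then gives an exponential in $\langle\theta,g\rangle$, which is a pure shift.

### 3.3 A Same-Query Variant

Given $q$ records and a threshold $B\ge2G$, draw independent lengths $\rho_i\sim\chi_d$ and $N\sim\mathrm{Poisson}(q/8)$. Put $z_i=\rho_iu_i$ and $y_i=\rho_iD_r(u_i;\xi_i)$. For $i\le\min\{N,q\}$, draw a sign $b_i$ whose mean is $y_i/B$ clipped to $[-1,1]$. Set the remaining signs to $1$ and return
$$X=\frac{8B}{q}\sum_{i=1}^qb_iz_i.\tag{2}$$

Both estimators are passed to the unmodified optimizer, which is evaluated once per iteration.

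## 4 Theory

We first give the distributional guarantees and their optimality, and then apply them to convergence. All proofs are in Appendix A.

### 4.1 Gaussian Simulation Guarantees

**Theorem 4.1 (Accuracy of PSF).** *If $M\ge C\lambda$, then (1) is a $(\sigma,e^{-cM})$-simulator with $\sigma=4G\sqrt M/\lambda$. It makes at most $M$ queries, and at most $C\lambda$ in expectation.*

Taking $M=q$ and $\lambda=q/C$ gives variance $O(G^2/q)$ and error $e^{-cq}$ under a hard budget of $q\ge C$ queries. None of these constants depends on $d$.

**Theorem 4.2 (Optimal query complexity).** *For all $d\ge1$, $0<\sigma\le G$ and $0\le\delta\le1/100$,*
$$Q(\sigma,\delta,d)=\Theta\big(a^2+a\sqrt{\min\{d,\ell\}}\big).\tag{3}$$
*The lower bound also holds if each query reveals the whole vector $g_\xi$.*

At variance $CG^2/q$, the best error with $q$ queries is therefore $e^{-\Theta(q)}$ when $q\le cd$, and zero when $q\ge Cd$.

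**Theorem 4.3 (Same-query complexity).**

*(i) Under Assumptions 2.1 and 2.2, at any radius $r>0$, the estimator (2) satisfies*
$$\mathrm{TV}\Big(X,\ \mathcal N\big(g,\tfrac{64B^2}{q}I\big)\Big)\le qe^{-B^2/(4G^2)}+e^{-q/2}+\frac{q\sqrt d\,L_Hr^2}{B}.$$

*(ii) If $\sigma\le G$, $0<\delta\le(2a)^{-C}$, and $d$ is sufficiently large in terms of $a$ and $\delta$, then*
$$Q_{\rm same}(\sigma,\delta,d)=\Theta(a^2\ell).$$

Part (i) does not require differentiable samples. Part (ii) separates the two models. At $\ell\asymp a^2$, fixed records cost $\Theta(a^4)$ queries, while PSF costs $\Theta(a^2)$.

**Corollary 4.1 (Joint law of updates and states).** *Run any optimizer with measurable transitions for $T$ iterations, calling a $(\sigma,\delta)$-simulator at each one. The joint law of all iterates, updates and states is within total variation $T\delta$ of the run with inputs $\nabla F(x_t)+\sigma N_t$, where the $N_t$ are independent standard Gaussians.*

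This follows by coupling the inputs optimally at each step for as long as the two runs agree.

### 4.2 Convergence Guarantees

Write $\mathcal G=T^{-1}\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2$.

**Theorem 4.4 (Convergence with fixed coefficients).** *Under Assumptions 2.1 and 2.2, run Adam with $\beta_1^2<\beta_2$, RMSProp, R-AdaZO, or regularized Muon. Suppose that, given the past, $X_t$ is within total variation $\delta$ of $\mathcal N(\nabla F(x_t),\sigma^2I)$ with $0<\sigma\le G$, and that $\mathbb E\|X_t\|^4\le H^2$. Then, for $0<\eta\le\eta_0$,*
$$\mathcal G\le C_0\Big[\frac1{\eta T}+\eta d\sigma^2+(H+G^2+d\sigma^2)\sqrt\delta\Big].\tag{4}$$
*The constants $C_0,\eta_0$ depend only on $L$, $G$, $F(x_0)-\inf F$ and the optimizer coefficients, and for Muon also on $d$.*

PSF with budget $q$ has $H=O(dG^2)$. Choosing $\eta=\min\{\eta_0,\sqrt{q/(dT)}\}$ gives
$$\mathcal G=O\Big(\sqrt{\frac d{qT}}+\frac1T+de^{-cq}\Big).$$
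For $q\ge Cd$ expected queries, exact simulation removes the last term. The bound of Anonymous (2027) has the same $(qT)^{-1/2}$ dependence but retains a $q^{-4}$ term. For Adam and Muon it also lets the momentum coefficient tend to one with $T$.

## 5 Conclusion

Two-point queries can supply an exactly Gaussian gradient oracle, at the optimal cost (3). The optimizer's mean update is then a known Gaussian smoothing of its exact-gradient update. For the four optimizers studied, this smoothing creates no convergence floor.

**Limitations.** The estimators need the bound $G$, and they match the ZOGE variance in worst-case order only. The constants for PSF are large and have not been optimized. Exact simulation uses exact directional derivatives and a rarely invoked fallback whose computation we do not bound. We report no experiments.

## A Proofs

Let $\gamma$ be the standard Gaussian measure and $Z\sim\gamma$. Norms of functions are in $L^2(\gamma)$, and densities are relative to $\gamma$. Define
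$$\widehat\varphi(\theta)=\mathbb E\varphi(Z+\theta)=\mathbb E\big[\varphi(Z)e^{\langle\theta,Z\rangle-\|\theta\|^2/2}\big].$$
We use three standard facts about the Hermite decomposition $\varphi=\sum_k\varphi^{(k)}$.

- The transform is injective. It sends $\varphi^{(k)}$ to a homogeneous polynomial of degree $k$, bounded by $\|\varphi^{(k)}\|\,\|\theta\|^k/\sqrt{k!}$.
- The $k$-th Hermite component of that polynomial is $\varphi^{(k)}$.
- The operator $O_\rho\varphi=\sum_k\rho^k\varphi^{(k)}$ maps the density of $Y$ to that of $\rho Y+\sqrt{1-\rho^2}Z$, for independent $Z$. The transform of $O_\rho\varphi$ is $\widehat\varphi(\rho\theta)$.

**Lemma A.1 (Coefficient extraction).** *Suppose $|\sum_jc_jt^j|\le\varepsilon$ on $[-1,1]$ and $|c_j|\le A10^{-j}$ for $j>J$. Then $|c_j|\le3^J\varepsilon+0.3^JA$ for $j\le J$.*

*Proof.* The degree-$J$ truncation is bounded by $\varepsilon+A10^{-J}$ on $[-1,1]$. By Bernstein's ellipse inequality, its maximum on the unit disc is at most $(1+\sqrt2)^J$ times as large. Apply Cauchy's estimate. □

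**Lemma A.2 (From transforms to densities).** *Let $K\ge1$ be an integer, and let $\varphi$ depend only on an orthogonal projection $P$ of rank at most $K$. If $\|\varphi\|\le A$ and $|\widehat\varphi(\theta)|\le\varepsilon$ for $\|\theta\|^2\le3K$, then*
$$\|O_{1/\sqrt2}\,\varphi\|\le2\cdot3^{1000K}\varepsilon+2^{1-K/2}A.$$

*Proof.* Put $J=1000K$ and $\varepsilon'=3^J\varepsilon+0.3^JA$. For $\|\theta\|^2=3K$ and $k>J$, the $k$-th coefficient of $t\mapsto\widehat\varphi(t\theta)$ is at most $A(3eK/k)^{k/2}\le A10^{-k}$ in absolute value. Lemma A.1 and homogeneity give
$$|\widehat{\varphi^{(k)}}(\theta)|\le\varepsilon'\big(\|P\theta\|^2/(3K)\big)^{k/2}\qquad\text{for all }\theta\text{ and }k\le K.$$
For these $k$ we have $\mathbb E\|PZ\|^{2k}\le(3K)^k$, so the second fact yields $\|\varphi^{(k)}\|\le\varepsilon'$. Hence $\|O_{1/\sqrt2}\varphi\|^2\le2\varepsilon'^2+2^{-K}A^2$, which implies the claim. □

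### A.1 Proof of Lemma 3.1

We use Theorem 2 and Proposition 21 of Nacu & Peres (2005): *if $I\subset(0,1)$ is a closed interval and $\psi:I\to(0,1)$ is real analytic, then tosses of a $p$-coin can produce a $\psi(p)$-coin, and the number of tosses has exponential tails uniformly over $p\in I$.*

For $Y\sim\mathcal N(\mu,\rho^2)$, set
$$\mathsf s=\mathbb E\sin Y=e^{-\rho^2/2}\sin\mu,\qquad \mathsf c=\mathbb E\cos Y=e^{-\rho^2/2}\cos\mu\in[0.3,1].$$
One observation produces a $(1+\mathsf c)/4$-coin. Applying the theorem to $\psi(p)=1/(16p-4)$ on $[0.325,0.5]$ gives a $1/(4\mathsf c)$-coin.

On heads, use a fresh observation to draw a sign with mean $\mathsf s$. On tails, draw a fair sign. The result equals $+1$ with probability $\frac12+\frac18\tan\mu\in[0.3,0.7]$. A second application, to $\psi(p)=\frac12+\frac14\arctan(8p-4)$, gives a sign with mean $\mu/2$.

If $\tau>t$, then either the outer procedure used more than $\lfloor ct\rfloor$ coins, or producing $\lfloor ct\rfloor$ coins took more than $t$ observations. For small $c$, both events have uniformly exponentially small probability, the second by Chernoff's bound. A sufficiently small $c_0$ therefore gives $\mathbb Ee^{c_0\tau}\le2$. □

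### A.2 Proof of Theorem 4.1

The query bounds follow from the cap $M$ and from $\mathbb E\tau\le C$.

Condition on $N=n$ and on $v_i=g_{\xi_i}/G$ for $i\le n$. Let $\varphi_n$ be the density of the law of $M^{-1/2}\sum_jz_j'$ restricted to the event of no overflow. All signs depend on the directions only through their projections onto the span of the $v_i$. Hence $\varphi_n$ depends only on that projection.

We claim that $0\le\varphi_n\le2^n$. Fix $s\in\{\pm1\}^n$ and multiply block $i$ by $s_i$ instead of $b_i$. The block containing $z_j$ is determined before $z_j$ is read, so the resulting directions are independent standard Gaussians. They equal the $z_j'$ when $b=s$ and there is no overflow. Summing over $s$ proves the claim.

**Transform.** Extend $(z_j)$ to an infinite sequence, so that the $n$ blocks are complete and independent, with lengths $\tau_i$. For $\|\theta\|\le1$, put $\mu_i=\langle\theta,v_i\rangle$ and
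$$\Lambda_i=\exp\Big(b_i\sum_{j\in\text{block }i}\langle\theta,z_j\rangle-\tau_i\|\theta\|^2/2\Big).$$
On the event $\{\tau_i=t,\ b_i=\pm1\}$, this is the likelihood ratio for shifting $t$ directions by $\pm\theta$. After the shift, the factory reads $\mathcal N(\pm\mu_i,\|v_i\|^2)$ observations. Thus, for any $h\ge0$,
$$\mathbb E[\Lambda_ih(\tau_i)]=\mathbb E_{\mu_i}[h(\tau);b=1]+\mathbb E_{-\mu_i}[h(\tau);b=-1].$$
Lemma 3.1 gives $\mathbb E\Lambda_i=1+\mu_i/2$ and $\mathbb E[\Lambda_ie^{c_0\tau_i}]\le4$.

The unused directions contribute a factor with conditional mean one, so $\widehat\varphi_n(\sqrt M\theta)=\mathbb E[\prod_i\Lambda_i;\sum_i\tau_i\le M]$. Markov's inequality yields
$$\Big|\widehat\varphi_n(\theta)-\prod_{i\le n}\Big(1+\frac{\langle\theta,v_i\rangle}{2\sqrt M}\Big)\Big|\le4^ne^{-c_0M},\qquad\|\theta\|^2\le M.\tag{5}$$

**Comparison with a polynomial.** The product in (5) is the transform of the real polynomial
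$$w_n(x)=\mathbb E_Z\prod_{i\le n}\Big(1+\frac{\langle x+\mathrm iZ,v_i\rangle}{2\sqrt M}\Big).$$
The polynomial $W_n=O_{1/2}w_n$ has the same formula with denominator $4\sqrt M$. By Hölder's inequality and Gaussian moment bounds,
$$\|W_n\|\le\|w_n\|\le\big(1+\sqrt{n/M}\big)^n,\qquad \sup_{\|x\|^2\le M}|W_n(x)|\le\big(2+\sqrt{n/M}\big)^n.\tag{6}$$

Choose a universal $\alpha>0$ such that, for large $M$, the integer $K=\lceil\alpha M\rceil$ satisfies $3K\le M$ and $3^{1000K}4^K\le e^{c_0M/2}$. Put $n_0=\lfloor K/4\rfloor$. For $n\le n_0$ and large $M$, Lemma A.2 with $A=2^{n+1}$ gives a universal $c_1>0$ with
$$\|O_{1/\sqrt2}(\varphi_n-w_n)\|\le2e^{-c_0M/2}+4\cdot2^{-K/4}\le e^{-c_1M}.\tag{7}$$

We have $X/\sigma=\frac12M^{-1/2}\sum_jz'_j+\frac{\sqrt3}2z_0$. Its conditional density on the event of no overflow is therefore $p_n=O_{1/2}\varphi_n$. By (7), $\|p_n-W_n\|\le e^{-c_1M}$ for $n\le n_0$.

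**Poisson averaging.** Let $\pi_n=\Pr(N=n)\le(e\lambda/n)^n$. If $M\ge C\lambda$ with $C$ large, then
$$\pi_n\big(2+\sqrt{n/M}\big)^n\le4^{-n}\qquad(n>n_0).\tag{8}$$
So $\sum_n\pi_n\mathbb EW_n$ converges in $L^2(\gamma)$, where the expectation is over the samples. Its transform is
$$\sum_n\pi_n\Big(1+\frac{\langle\theta,g\rangle}{\lambda\sigma}\Big)^n=e^{\langle\theta,g\rangle/\sigma}.$$
It is therefore the density $p$ of $\mathcal N(g/\sigma,I)$.

The law of $X/\sigma$ dominates the measure with density $\sum_{n\le n_0}\pi_n\mathbb Ep_n$. That density is within $e^{-c_1M}+4^{-n_0}\le e^{-cM}$ of $p$ in $L^2(\gamma)$, and hence in $L^1(\gamma)$. This bounds the total variation. □

### A.3 Proof of Theorem 4.2

Rescale so that $\sigma=1$ and $G=a\ge1$.

**Approximate simulation.** For $\delta>0$, apply Theorem 4.1 with $M=\lceil C(a^2+\ell)\rceil$ and $\lambda=4a\sqrt M$. The expected cost is $O(a^2+a\sqrt\ell)$.

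**Exact simulation.** Put $\Gamma=d+a^2$. For a large universal constant $A$, set
$$M=\lceil A^2\Gamma\rceil,\qquad\lambda=4a\sqrt M\le5A\Gamma,\qquad R^2=A^{3/2}\Gamma,\qquad\zeta=e^{-R^2},$$
and let $\mathcal B=\{\|x\|\le R\}$. Mehler's formula and Cauchy–Schwarz give $|O_{1/\sqrt2}\varphi(x)|\le e^{d+\|x\|^2}\|\varphi\|$. Apply this to the function in (7). For large $A$ we obtain
$$\sup_{\mathcal B}|p_n-W_n|\le\zeta^2\quad(n\le n_0),\qquad2^{-n_0}\le\zeta^2,\qquad2\zeta\le e^{-\lambda}.\tag{9}$$

In the first stage, run PSF with probability $1-\zeta$. Return its output if $N\le n_0$, there is no overflow, and $X\in\mathcal B$. This stage contributes the subprobability density
$$\widetilde p=(1-\zeta)1_{\mathcal B}\sum_{n\le n_0}\pi_n\mathbb Ep_n.$$

If nothing has been returned, a second stage samples from the normalized remainder $p-\widetilde p$. For this we construct an unbiased estimator $V(x)$ of $p(x)-\widetilde p(x)$ with a known envelope, $0\le V(x)\le\overline V(x)$. Its existence also proves that the remainder is nonnegative. The estimator reads full sample gradients, at $d$ queries each.

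*Inside $\mathcal B$.* Draw $J>n_0$ with $\Pr(J=n)=2^{n_0-n}$, and read $J$ sample gradients. Evaluate each $p_n$ and $W_n$ on the first $n$ of them, and set
$$V=\zeta\sum_{n\le n_0}\pi_np_n+\sum_{n\le n_0}\pi_n(W_n-p_n)+2^{J-n_0}\pi_JW_J.$$
By (6) and (8), the series for $p$ converges uniformly on $\mathcal B$, so $\mathbb EV=p-\widetilde p$. Since $p_0=1$ and $0\le p_n\le2^n$, the first term lies in $[\zeta e^{-\lambda},\zeta e^\lambda]$. By (6), (8) and (9), the other terms total at most $2\zeta^2$ in absolute value. Thus $0\le V\le\overline V:=2\zeta e^\lambda$.

*Outside $\mathcal B$.* Put $s=a\|x\|+a^2$. For independent $\xi,\xi'$, the variable
$$Y=\langle x,g_\xi\rangle-\tfrac12\langle g_\xi,g_{\xi'}\rangle$$
lies in $[-s,s]$ and has mean $\log p(x)$. With $J\sim\mathrm{Poisson}(2s)$ and independent copies $Y_j$, take
$$V=e^s\prod_{j\le J}\frac{1+Y_j/s}{2},\qquad\overline V=e^s.$$
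The Poisson generating function gives $\mathbb EV=p(x)$.

*Rejection sampling.* Propose $x$ with density proportional to $\overline V$, and accept it with probability $V(x)/\overline V(x)$. The accepted point has density proportional to $p-\widetilde p$. The combined output of the two stages therefore has density exactly $p$.

The second stage is entered with probability $m=\int(p-\widetilde p)\,d\gamma$, and each trial succeeds with probability $m/\int\overline V\,d\gamma$. By Wald's identity, its contribution to the expected query count is the integral of $\overline V(x)$ times the expected cost of $V(x)$. This is at most
$$2\zeta e^\lambda d(n_0+2)+\int_{\|x\|>R}4dse^s\,d\gamma.$$
Since $se^s\le e^{2s}\le e^{\|x\|^2/8+10a^2}$, the integral is at most $4d\,2^{d/2}e^{10a^2-R^2/8}$. Both terms are below $1$ for large $A$. The total expected cost is $O(\lambda)=O(a^2+a\sqrt d)$.

**Lower bound.** Suppose a simulator inspects at most $q$ samples in expectation, and sees each one completely.

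Fix a unit vector $u$. Compare $g_\xi=au\cdot\mathrm{Bernoulli}(\frac12)$ with $g_\xi=au\cdot\mathrm{Bernoulli}(\frac12+\frac1{4a})$. The target means differ by $1/4$, so the output laws are at least $0.07$ apart in total variation. Each sample contributes at most $1/(4a^2)$ to the relative entropy. The chain rule at a stopping time and Pinsker's inequality give $q\ge ca^2$.

Put $t^2=\min\{d,\ell\}/14$. It remains to show $q\ge cat$ when $t>a$. Define
$$\mathcal C_u=\{x:\langle x,u\rangle\le-t\|x\|/\sqrt d\},\qquad\omega=\gamma(\mathcal C_u).$$
Because $1\le t^2\le d/2$,
$$\omega\ge\Pr(Z_1\ge2t)\,\Pr\Big(\sum_{j\ge2}Z_j^2\le2d\Big)\ge e^{-7t^2}.$$

Let $\mathbb P_0$ refer to $g_\xi\equiv0$. Let $\mathbb P_u$ refer to $g_\xi$ uniform on $\{0,au\}$. If $S$ counts the inspected samples, restricting to runs in which they all vanish gives
$$\mathbb P_u(X\in\mathcal C_u)\ge\mathbb E_0[2^{-S};X\in\mathcal C_u].$$
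For uniform $u$, every fixed $x$ belongs to $\mathcal C_u$ with probability at least $\omega$. By Jensen's inequality, the right side averages to at least $\omega2^{-q}$.

The norm and direction of $Z$ are independent, so
$$\mathcal N(au/2,I)(\mathcal C_u)\le\omega\,\mathbb E\exp\Big(-\frac{at\|Z\|}{2\sqrt d}-\frac{a^2}8\Big)\le\omega e^{-at/4}.$$
The last step uses Gaussian concentration, $\mathbb E\|Z\|\ge\sqrt d/2$, and $t^2\le d$. Hence
$$2^{-q}\le e^{-at/4}+\delta/\omega\le e^{-at/4}+e^{-7t^2}\le2e^{-at/4}.$$
Thus $q\ge at/4-1$. Together with $q\ge ca^2\ge c$, this proves (3). □

### A.4 Proof of Theorem 4.3

**Upper bound.** The map $D_r(\cdot;\xi)$ is odd, bounded by $G$, and $G$-Lipschitz on the sphere. The identity
$$\|\rho u-\rho'u'\|^2=(\rho-\rho')^2+\rho\rho'\|u-u'\|^2$$
shows that $y(z)=\|z\|D_r(z/\|z\|;\xi)$ is $\sqrt2G$-Lipschitz. Gaussian concentration and $B\ge2G$ give $\mathbb E(|y|/B-1)_+\le e^{-B^2/(4G^2)}$. Taylor's theorem gives $|\mathbb E_\xi y(z)-\langle z,g\rangle|\le\|z\|L_Hr^2/6$.

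By oddness, a randomly signed direction $b_iz_i$ has density $1+\mathbb E_\xi\,\mathrm{clip}(y(z)/B)$. Its $L^1(\gamma)$ distance from $1+\langle z,g\rangle/B$ is at most
$$\varepsilon=e^{-B^2/(4G^2)}+\sqrt d\,L_Hr^2/(6B).$$

Let $\nu_n$ be the signed measure with Fourier transform $(1+\mathrm i\langle\theta,g\rangle/B)^ne^{-q\|\theta\|^2/2}$.

- For $n\le q$, replace the $n$ signed summands one at a time. This shows that the law of $\sum_ib_iz_i$ given $N=n$ is within $(1+\varepsilon)^n-1$ of $\nu_n$ in $L^1$.
- For $n>q$, the measure $\nu_n$ is the $n$-th convolution power of $(1+\frac n{qB}\langle x,g\rangle)\,\mathcal N(0,\frac qnI)(dx)$. Its $L^1$ norm is therefore at most $(1+\frac12\sqrt{n/q})^n$.

With Poisson weights of mean $q/8$, the terms with $n>q$ have total norm at most $\sum_{n>q}(3e/16)^n\le e^{-q/2}$. Fourier transforms show that $\sum_n\pi_n\nu_n=\mathcal N(qg/(8B),qI)$. The total variation error is thus at most
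$$\min\{1,e^{q\varepsilon/8}-1\}+e^{-q/2}\le q\varepsilon+e^{-q/2}.$$
This proves (i). Taking $q=\lceil1024a^2\ell\rceil$ and $B=\sigma\sqrt q/8$ gives the upper bound in (ii).

**Lower bound.** Rescale so that $\sigma=1$. We may assume $q\le a^2\ell$. The hypothesis on $\delta$ then makes $\ell$ large and gives $q+a\le e^{\ell/100}$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over simulators. The variable $Z$ is now a scalar standard Gaussian.

*Step 1: the effect of one sample.* Let $P_0$ be uniform on the sphere of radius $\rho_0=a/\sqrt2$. Let $v$ be a uniform unit vector and $0<\rho\le a$. Under $\mathbb E_0$, all samples come from $P_0$. Under $\mathbb E_i$, the $i$-th sample is replaced by $\rho v$. Put $\overline X=X/\|X\|$, taking a fixed unit vector if $X=0$, and $Y=\sqrt d\langle\overline X,v\rangle$.

Apply the simulation guarantee to $P_0$ and to the mixture that gives $\rho v$ weight $p=\sqrt\delta$. Under the mixture's Gaussian target, $Y$ converges in law to $Z+p\rho$. Expand both the simulator's expectation and the target expectation to first order in $p$, and divide by $p$. For continuous $\psi$ with $|\psi|\le\ell^2$, this gives
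$$\Big|\sum_i\big(\mathbb E_i\psi(Y)-\mathbb E_0\psi(Y)\big)-\rho\,\mathbb E[Z\psi(Z)]\Big|\le C\ell^2(q^2+a^2)\sqrt\delta+o(1).\tag{10}$$

Write $s_i=\langle\overline X,u_i\rangle$ and $t=\sqrt d\langle u_i,v\rangle$. Under $\mathbb E_i$, given the records and $X$, the component of $v$ orthogonal to $u_i$ has a uniform direction. Hence $Y$ is sub-Gaussian with a universal constant, and
$$\mathbb E_iY=\mathbb E_i[s_it],\qquad\mathbb E_iY^2-1=\mathbb E_i\Big[(t^2-1)\frac{ds_i^2-1}{d-1}\Big].$$
Also $\mathbb E_0Y=0$ and $\mathbb E_0Y^2=1$.

Let $y_j$ be $\sqrt d$ times the $j$-th answer. In each of these experiments, the $y_j$ are independent of one another and of the directions. Under $\mathbb E_i$, only the law of $y_i=\rho t$ depends on $\rho$. The functions
$$m_k(y)=\sum_i\mathbb E_i[s_i^k\mid y_i=y],\qquad k=1,2,$$
can therefore be chosen independently of $\rho$. They satisfy $|m_k|\le q$ and $m_1^2\le qm_2$.

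Use (10) with $\psi(y)$ equal to $y$ clipped to $[-\ell,\ell]$, and with its square. Removing the clipping costs at most $C(q+a)e^{-c\ell^2}$. The law of $t$ tends to $\gamma$ in total variation and has uniformly sub-Gaussian tails. So, for large $d$ and all $0<\rho\le a$,
$$|\mathbb E[Zm_1(\rho Z)]-\rho|\le e^{-\ell/4},\qquad|\mathbb E[(Z^2-1)m_2(\rho Z)]|\le e^{-\ell/4},\qquad\mathbb Em_2(\rho_0Z)\le2.\tag{11}$$
For the last bound, note that at $\rho=\rho_0$ the records have their $\mathbb E_0$ law. Moreover, $\sum_is_i^2$ is at most the norm of the Gram matrix of the $u_i$, whose expectation tends to $1$.

*Step 2: amplifying the constraints.* Let $h_k$ be the orthonormal Hermite polynomials. For $f\in L^2(\gamma)$ and $|\alpha|<1$,
$$\frac{\sqrt{k!}\ \mathbb E[h_k(Z)f(\sqrt{1+\alpha}\,Z)]}{(1+\alpha)^{k/2}}=\sum_{j\ge0}\langle f,h_{2j+k}\rangle\frac{\sqrt{(2j+k)!}}{2^jj!}\,\alpha^j.\tag{12}$$
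This is checked on $f(y)=e^{sy-s^2/2}$ and extended by density. For $k=1,2$, the factorial ratio lies in $[1,2j+2]$.

Set $f_1(y)=m_1(\rho_0y)-\rho_0y$ and $f_2(y)=m_2(\rho_0y)$. Their norms are at most $e^{\ell/100}$. By (11), the series (12) for $f_k$ is bounded by $2e^{-\ell/4}$ on $|\alpha|\le1/40$. Lemma A.1, applied in the variable $40\alpha$ with $J=\lfloor\ell/10\rfloor$, gives
$$|\langle f_k,h_{2j+k}\rangle|\le40^je^{-\ell/10}\qquad(j\le J).$$

Take $K=\lfloor\ell/100\rfloor$. The polynomial $h_{K-1}h_K$ is odd, and $h_K^2$ is even with mean one. By hypercontractivity, both have norm at most $3^K$. Since $\sqrt K\,120^Ke^{-\ell/10}\le1$, we obtain
$$|\mathbb E[f_1h_{K-1}h_K]|\le1,\qquad\mathbb E[f_2h_K^2]\le3.$$
Finally, $\mathbb E[Zh_{K-1}h_K]=\sqrt K$. Cauchy–Schwarz and $m_1^2\le qm_2$ yield
$$\rho_0\sqrt K-1\le\mathbb E[m_1(\rho_0Z)h_{K-1}h_K]\le\big(q\,\mathbb E[f_2h_K^2]\big)^{1/2}\le\sqrt{3q}.$$
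Thus $q\ge ca^2\ell$. □

### A.5 Proof of Theorem 4.4

In this proof, constants may depend on the quantities listed in the theorem. Write $U_t=\Phi(X_t,X_{t-1},\dots)$, with zero inputs at negative times and $\Phi(0)=0$. We first establish two properties of $\Phi$, indexing its arguments by their lag.

- **(P1)** For some $\beta\in(0,1)$, $\|\Phi(X)-\Phi(X')\|\le C\sum_k\beta^k\|X_k-X_k'\|$.
- **(P2)** Let $\overline\Phi(g)$ be the mean of $\Phi$ on i.i.d. $\mathcal N(g,\sigma^2I)$ inputs. For some $\kappa>0$, $\langle g,\overline\Phi(g)\rangle\ge\kappa\|g\|^2$ whenever $\|g\|\le G$.

**Adam, RMSProp and R-AdaZO.** In one coordinate, $\Phi=m/D$, where $m$ is the momentum and
$$D^2=\epsilon_0^2+\sum_kw_kY_k^2,\qquad w_k=(1-\beta_2)\beta_2^k.$$
Here $Y_k$ is the input at lag $k$, or for R-AdaZO the momentum at lag $k$. The ratio $|m|/D$ is bounded. For Adam this follows from Cauchy–Schwarz and $\beta_1^2<\beta_2$, and in the other cases $m=Y_0$. Property (P1) follows from
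$$\Big|\frac mD-\frac{m'}{D'}\Big|\le\frac{|m-m'|+C|D-D'|}{\epsilon_0},\qquad|D-D'|\le\sum_k\sqrt{w_k}\,|Y_k-Y_k'|.$$

For (P2), oddness lets us take a coordinate with mean $g>0$. We claim that $\widetilde m:=\mathbb E[m\mid(|Y_k|)_k]\ge0$.

For independent inputs, this follows from $\mathbb E[Y_k\mid|Y_k|]=|Y_k|\tanh(g|Y_k|/\sigma^2)$. For R-AdaZO, $(Y_0,\dots,Y_n)$ is a stationary Gaussian autoregression. Its precision matrix has nonpositive off-diagonal entries and nonnegative row sums. Given the absolute values, the signs therefore have weights $\exp(\sum J_{jk}s_js_k+\sum J_js_j)$ with all coefficients nonnegative. Expanding the exponential gives $\mathbb Es_0\ge0$, which is the first Griffiths inequality. Letting $n\to\infty$ proves the claim.

Thus $\widetilde m/g$ is a probability density. Gaussian third moments give
$$\mathbb E[\widetilde mD^2]/g=\epsilon_0^2+\sum_kw_k\big(g^2+\operatorname{Var}Y_k+2\operatorname{Cov}(m,Y_k)\big)\le\epsilon_0^2+4G^2.$$
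Jensen's inequality now yields $\mathbb E[m/D]=\mathbb E[\widetilde m/D]\ge g(\epsilon_0^2+4G^2)^{-1/2}$.

**Regularized Muon.** On symmetric dilations, $\Psi$ acts by the scalar function $s/\sqrt{s^2+\epsilon_0^2}$. The divided-difference formula for its derivative gives
$$\epsilon_0^2(\epsilon_0^2+\|Z\|_F^2)^{-3/2}I\preceq\nabla\Psi(Z)\preceq\epsilon_0^{-1}I.$$
The upper bound proves (P1).

The stationary momentum is $g+N'$, where $N'$ is centered Gaussian with $\mathbb E\|N'\|_F^2\le dG^2$. Since $\mathbb E\Psi(N')=0$, integrating the lower bound along $sg+N'$ for $s\in[0,1]$ and using Jensen's inequality proves (P2), with $\kappa=\epsilon_0^2(\epsilon_0^2+(d+1)G^2)^{-3/2}$.

**Common descent argument.** Write $g_t=\nabla F(x_t)$. An optimal coupling at each step gives $X_t=g_t+\sigma N_t+e_t$, where $N_t$ is standard Gaussian and independent of the past $\mathcal F_t$, and $\Pr(e_t\ne0)\le\delta$. By Cauchy–Schwarz,
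$$\mathbb E\|e_t\|^2\le\varepsilon^2:=C(H+G^2+d\sigma^2)\sqrt\delta.$$

Put $R=\sqrt{\mathcal G}+\sigma\sqrt d+\varepsilon$ and $K=\lceil\log\eta/\log\beta\rceil$. For small $\eta_0$ we have $\beta^K\le\eta$ and $\eta K^2\le1$. Since $\mathcal G\le G^2$, we may assume $\eta T\ge1$. For a random sequence $Y$, define
$$|Y|_T^2=T^{-1}\sum_{K\le t<T}\mathbb E\|Y_t\|^2.$$
Property (P1), Minkowski's inequality and smoothness give
$$T^{-1}\sum_{t<T}\mathbb E\|U_t\|^2\le CR^2,\qquad|g_t-g_{t-k}|_T\le C\eta kR\quad(k\le K).\tag{13}$$

For $t\ge K$, freeze the gradient by setting
$$V_t=\Phi(g_{t-K}+\sigma N_t,\dots,g_{t-K}+\sigma N_{t-K},0,\dots),\qquad\overline V_t=\mathbb E[V_t\mid\mathcal F_{t-K}].$$
By (P1) and (13),
$$|U_t-V_t|_T+|\overline V_t-\overline\Phi(g_t)|_T\le C(\eta K+\beta^K)R+C\varepsilon\le C(\sqrt\eta R+\varepsilon).\tag{14}$$

Given $g_{t-K}$, reveal $N_t,N_{t-1},\dots,N_{t-K}$ in that order. This writes $V_t-\overline V_t=\sum_{k\le K}\Delta_{t,k}$ as a sum of martingale differences. Each $\Delta_{t,k}$ is a function of $g_{t-K}$ and $N_{t-k},\dots,N_t$, and has mean zero given $\mathcal F_{t-k}$. By (P1), its $L^2$ norm is at most $C\beta^k\sigma\sqrt d$. We may therefore replace $g_t$ by $g_t-g_{t-k}$ in $\mathbb E\langle g_t,\Delta_{t,k}\rangle$, which gives
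$$\Big|T^{-1}\sum_{K\le t<T}\mathbb E\langle g_t,V_t-\overline V_t\rangle\Big|\le C\sum_kk\beta^k\,\eta R^2\le C\eta R^2.\tag{15}$$

The first $K$ iterations contribute at most $CK(1+R)/T$ to the averages of $\mathbb E\|g_t\|^2$ and $|\mathbb E\langle g_t,U_t\rangle|$. Since $K^2\le1/\eta\le T$, this is at most $C((\eta T)^{-1}+\eta R^2)$. Combining (P2), (14), (15) and Young's inequality gives
$$T^{-1}\sum_{t<T}\mathbb E\langle g_t,U_t\rangle\ge\frac\kappa2\mathcal G-C\big((\eta T)^{-1}+\eta R^2+\varepsilon^2\big).$$

By smoothness, telescoping and (13), the left side is at most $(F(x_0)-\inf F)/(\eta T)+C\eta R^2$. Substitute $R^2\le3(\mathcal G+d\sigma^2+\varepsilon^2)$, and decrease $\eta_0$ to absorb the term $C\eta\mathcal G$. This proves (4). □
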